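# A Note on the Number of Paths and Cuts in Ideal Blocking Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct blocking pairs on $m$ elements that satisfy both the weighted Menger theorem and its companion, and that have at least $\varphi^{m-o(m)}$ paths and at least $\varphi^{m-o(m)}$ cuts, where $\varphi=1.618\ldots$ is the golden ratio. This yields ideal matrices with exponentially more rows than any earlier construction known to us. It also raises the oracle lower bound for testing idealness from $2^{m/2}$ to $\varphi^{m-o(m)}$. We do not prove that the base $\varphi$ is best possible.

## 1 Introduction

Let $E$ be a set of $m$ elements. A *filter* on $E$ is a family $\mathcal F$ of subsets of $E$ that is closed under taking supersets, contains $E$, and does not contain $\emptyset$. Its *dual*
$$\mathcal F^*=\{C\subseteq E \mid E\setminus C\notin\mathcal F\}$$
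consists of the sets that meet every member of $\mathcal F$. It is a filter, and $\mathcal F^{**}=\mathcal F$. We call the inclusionwise minimal members of $\mathcal F$ the *paths* of $\mathcal F$, and those of $\mathcal F^*$ the *cuts* of $\mathcal F$. Paths and cuts form a *blocking pair*. Their incidence matrices are denoted by $A_p$ and $A_c$. We write $\chi^X$ for the incidence vector of a set $X$, and $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$.

Let $c:E\to\mathbb Z_{\ge0}$ and $c(X)=\sum_{e\in X}c_e$. We refer to $c(X)$ as a *length* if $X\in\mathcal F$ and as a *capacity* if $X\in\mathcal F^*$. A *flow* is a list of members of $\mathcal F$, with repetitions allowed, that uses every element $e$ at most $c_e$ times. A *cut packing* is such a list of members of $\mathcal F^*$. The *value* of a list is its number of entries. The weighted Menger theorem and its companion are the following two properties.

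- **(M)** For every $c$, the largest value of a flow equals the smallest capacity of a cut.
- **(C)** For every $c$, the largest value of a cut packing equals the smallest length of a path.

In both statements the inequality "$\le$" holds for all filters. Property (C) for $\mathcal F$ is property (M) for $\mathcal F^*$. A *Menger filter* is a filter with both properties.

A $0/1$ matrix $A$ is *ideal* if all vertices of $\{x\ge0\mid Ax\ge 1\}$ are integral. By a theorem of Lehman [11], $A_p$ is ideal if and only if $A_c$ is, and we then call $\mathcal F$ ideal. Properties (M) and (C) say that the two inequality systems are totally dual integral, so Menger filters are ideal [7].

Let $R(m)$ be the largest number of paths of an ideal filter on $m$ elements. Equivalently, $R(m)$ is the largest number of rows of an ideal matrix with $m$ columns and no redundant row. It is also the largest number of vertices of an integral set covering polyhedron in $\mathbb R^m$. The corresponding question for set packing is settled. The rows of an irredundant perfect matrix are the maximal cliques of a graph, and their maximum number is $\Theta(3^{m/3})$, with $3^{1/3}=1.442\ldots$, by the theorem of Moon and Moser [12].

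A basic example of a filter is the family of those sets of hyperedges of a hypergraph that connect two given nodes $s$ and $t$. Borndörfer and Karbstein proved (C) for this filter, for which (M) was known.

**Proposition 1 ([4]).** *The $st$-hyperpaths of a hypergraph in which $s$ and $t$ are connected generate a Menger filter.*

They separated the resulting matrices from those of graphs by counting rows in a small example. For large $m$, the number of rows in their class is limited as follows. A minimal $st$-hyperpath contains exactly one hyperedge at $s$, and branching on this hyperedge shows that $A_p$ has at most $3^{m/3}$ rows. The rows of $A_c$ are the minimal $st$-separators of a graph whose vertices are $s$, $t$, and the $m$ hyperedges.

**Proposition 2 (Fomin and Villanger [8]).** *A graph on $m$ vertices has at most $m^{O(1)}\varphi^m$ minimal separators, where $\varphi=(1+\sqrt5)/2$.*

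The true growth rate is the subject of a question of Erdős and Nešetřil, see [5]. Gaspers and Mackenzie [9] constructed graphs that exceed the base $3^{1/3}$, but their base is below $1.46$. We know of no better lower bound on $R(m)$ in the literature. In Section 2 we reach the base $\varphi$, and we do so with Menger filters. Section 3 draws consequences for counting and testing ideal matrices.

Our construction repeatedly cuts off vertices that are far apart. For a cube, this idea is due to Cornuéjols and Lee [6], and it is used for ideal matrices in [1, 2]. It also resembles Knuth's construction of matroids from codes [10]. The new point is that a removed path reappears as a cut that can be removed in turn. The operation can therefore be iterated, alternating between the two sides of the blocking pair.

## 2 Menger Filters with Many Paths and Cuts

This section is devoted to our main result.

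**Proposition 3.** *There is a constant $K$ such that, for every $m\ge2$, some Menger filter on $m$ elements has at least $\varphi^{m-K\sqrt{m\log m}}$ paths and at least $\varphi^{m-K\sqrt{m\log m}}$ cuts. In particular, $R(m)\ge\varphi^{m-o(m)}$.*

We derive it from a statement about removing paths. Let $\mathcal R$ be a family of paths of $\mathcal F$, all different from $E$, and put $\overline{\mathcal R}=\{E\setminus P\mid P\in\mathcal R\}$. Since paths are minimal, $\mathcal F\setminus\mathcal R$ is again a filter. The definition of the dual gives
$$(\mathcal F\setminus\mathcal R)^*=\mathcal F^*\cup\overline{\mathcal R},\qquad \mathcal F^*\cap\overline{\mathcal R}=\emptyset. \tag{1}$$

If $P$ is a path and $e\in P$, then $P-e\notin\mathcal F$, so some cut meets $P$ exactly in $e$. We call $P$ *simple* if this cut is unique for every $e\in P$. A family of sets is *separated* if $|P\setminus P'|\ge3$ for all distinct members $P,P'$. Finally, $\mathcal R$ is *removable* from $\mathcal F$ if

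- $\mathcal R$ is a separated family of simple paths of $\mathcal F$, all different from $E$, and
- both $\mathcal F$ and $\mathcal F\setminus\mathcal R$ are Menger filters.

**Proposition 4.** *For all large $m$, some filter on $m$ elements has a removable family with at least $\varphi^{m-O(\sqrt{m\log m})}$ members.*

The proof uses two operations, removing paths and doubling elements. We begin with the neighborhood of a simple path $P$. For $e\in P$ let $C_e$ be the cut with $C_e\cap P=\{e\}$, and for $y\notin P$ put
$$P_y=\{y\}\cup\{e\in P\mid y\notin C_e\}.$$

**Proposition 5.** *Let $\mathcal F$ satisfy (M), let $P$ be a simple path, and let $y\notin P$. Then $P_y\in\mathcal F$, and every $X\in\mathcal F$ with $X\setminus P=\{y\}$ contains $P_y$.*

**Proof.** Such a set $X$ meets each $C_e$. If $y\notin C_e$, it can do so only in $e$. Hence $P_y\subseteq X$.

Now let $c=\chi^P+\chi^{P_y}$. A cut that meets $P$ at least twice has capacity at least $2$. Every other cut is one of the $C_e$, and it meets $P_y$ in $y$ or in $e$, so it also has capacity at least $2$. By (M) there is a flow $X_1,X_2$. As $c_y=1$, we may assume that $y\notin X_1$. Then $X_1\subseteq P$, and therefore $X_1=P$. It follows that $X_2\subseteq P_y$, so $P_y\in\mathcal F$. ∎

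**Proposition 6.** *Let $\mathcal F$ be a Menger filter, let $\mathcal R$ be a separated family of simple paths different from $E$, and let $\mathcal F'=\mathcal F\setminus\mathcal R$.*

1. *Every member of $\overline{\mathcal R}$ is a simple path of $(\mathcal F')^*$.*
2. *$\mathcal F'$ satisfies (C).*
3. *$\mathcal F'$ satisfies (M), provided that for all $P\in\mathcal R$ and $Z\in\mathcal F$ with $|Z\setminus P|\ge2$ there are sets*
$$Z_1,Z_2\in\mathcal F'\quad\text{with}\quad \chi^{Z_1}+\chi^{Z_2}\le\chi^P+\chi^Z. \tag{2}$$

**Proof.** Let $P\in\mathcal R$ and $y\notin P$. Since $|P_y\setminus P|=1$ and $\mathcal R$ is separated, $P_y\notin\mathcal R$. Thus $P_y\in\mathcal F'$ by Proposition 5, and hence also $P+y\in\mathcal F'$.

*Part 1.* The set $E\setminus P$ belongs to $(\mathcal F')^*$ by (1). It is minimal because $P+y\in\mathcal F'$ for all $y\notin P$. The cuts of $(\mathcal F')^*$ are the paths of $\mathcal F'$. If such a path meets $E\setminus P$ exactly in $y$, then it contains $P_y$ by Proposition 5. As $P_y\in\mathcal F'$, it equals $P_y$. So $E\setminus P$ is simple.

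*Part 2.* Given $c$, let $P$ be a shortest path of $\mathcal F$. If $P\notin\mathcal R$, then $P\in\mathcal F'$. Moreover, $\mathcal F$ has a cut packing of value $c(P)$, which by (1) is a cut packing for $\mathcal F'$.

If $P\in\mathcal R$, put
$$\lambda=\min_{y\notin P}\big(c(P_y)-c(P)\big)=\min_{y\notin P}\Big(c_y-\sum_{e\in P:\;y\in C_e}c_e\Big).$$
This is a nonnegative integer, because $P$ is shortest and $P_y\in\mathcal F$. Take $c_e$ copies of $C_e$ for each $e\in P$, and $\lambda$ copies of $E\setminus P$. An element $e\in P$ is used $c_e$ times. An element $y\notin P$ is used at most $c_y$ times, by the choice of $\lambda$. This is a cut packing for $\mathcal F'$ of value $c(P)+\lambda$, which is the length of one of the sets $P_y\in\mathcal F'$.

*Part 3.* Given $c$, let $k$ be the smallest capacity of a cut of $\mathcal F'$. By (1) and (M), $\mathcal F$ has a flow $X_1,\dots,X_k$. Choose it with as few entries in $\mathcal R$ as possible, and suppose that $X_1=P\in\mathcal R$.

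If some $y\notin P$ is used fewer than $c_y$ times, we replace $X_1$ by $P+y$. Otherwise
$$\sum_{i=2}^k|X_i\setminus P|=c(E\setminus P)\ge k,$$
so $|X_i\setminus P|\ge2$ for some $i$. We then replace $X_1$ and $X_i$ by the sets from (2). In both cases the number of entries in $\mathcal R$ decreases, a contradiction. Hence the flow lies in $\mathcal F'$. ∎

We turn to the second operation. To *double* a set $S\subseteq E$, add a new element $e'$ for every $e\in S$, and call $e$ and $e'$ *twins*. Let $\hat E$ be the enlarged ground set. Let $\pi:\hat E\to E$ fix $E$ and map each $e'$ to $e$. Put
$$\hat{\mathcal F}=\{X\subseteq\hat E\mid\pi(X)\in\mathcal F\}.$$
For a hypergraph this amounts to adding parallel hyperedges. A *lift* of $Q\subseteq E$ is a set that $\pi$ maps bijectively onto $Q$. The following facts are standard, except for the remark on simple paths.

**Proposition 7.** *The paths of $\hat{\mathcal F}$ are the lifts of the paths of $\mathcal F$, and its cuts are the sets $\pi^{-1}(C)$ for the cuts $C$ of $\mathcal F$. Lifts of simple paths are simple. If $\mathcal F$ is a Menger filter, so is $\hat{\mathcal F}$.*

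**Proof.** The description of the paths is immediate. A set $X$ lies in $\hat{\mathcal F}^*$ if and only if $\{e\in E\mid\pi^{-1}(e)\subseteq X\}$ lies in $\mathcal F^*$, which gives the cuts. If $P$ is a lift of $Q$, then $\pi$ maps $P\cap\pi^{-1}(C)$ bijectively onto $Q\cap C$. So simplicity is inherited.

For (M), give $e\in E$ the total capacity of $\pi^{-1}(e)$, take a largest flow in $\mathcal F$, and distribute the uses of $e$ over $\pi^{-1}(e)$. For (C), give $e$ the smallest length in $\pi^{-1}(e)$, and take the preimages of a largest cut packing. ∎

The key step is that removability survives both operations.

**Proposition 8.**

1. *If $\mathcal R$ is removable from $\mathcal F$, then $\overline{\mathcal R}$ is removable from $(\mathcal F\setminus\mathcal R)^*$.*
2. *If $\mathcal Q$ is removable from $\mathcal F$ and any set $S$ is doubled, then every separated family $\mathcal R$ of lifts of members of $\mathcal Q$ is removable from $\hat{\mathcal F}$.*
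3. *Every subfamily of a removable family is removable.*

**Proof.** *Part 1.* The family $\overline{\mathcal R}$ is separated and does not contain $E$. Its members are simple paths of $(\mathcal F\setminus\mathcal R)^*$ by Proposition 6. Removing them leaves $\mathcal F^*$, by (1). Both $(\mathcal F\setminus\mathcal R)^*$ and $\mathcal F^*$ are duals of Menger filters, and hence Menger filters.

*Part 2.* By Proposition 7, $\hat{\mathcal F}$ is a Menger filter, and the members of $\mathcal R$ are simple paths different from $\hat E$. By Proposition 6 it remains to verify (2). Let $P\in\mathcal R$ be a lift of $Q\in\mathcal Q$, and let $Z\in\hat{\mathcal F}$ with $|Z\setminus P|\ge2$. We distinguish two cases.

*Case 1: $Z$ has at least two elements outside $\pi^{-1}(Q)$.* Consider the Menger filter $\mathcal G=\mathcal F\setminus\mathcal Q$. Then $\hat{\mathcal G}$ is a Menger filter contained in $\hat{\mathcal F}\setminus\mathcal R$. Let $c=\chi^P+\chi^Z$. By (1) and Proposition 7, every cut of $\hat{\mathcal G}$ has the form $\pi^{-1}(C)$, with $C$ of one of three types.

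- If $C\in\mathcal F^*$, the cut meets both $P$ and $Z$.
- If $C=E\setminus Q'$ for some $Q'\in\mathcal Q$ other than $Q$, the cut contains $|Q\setminus Q'|\ge3$ elements of $P$.
- If $C=E\setminus Q$, the cut contains at least two elements of $Z$.

So all cuts of $\hat{\mathcal G}$ have capacity at least $2$. Property (M) for $\hat{\mathcal G}$ provides the sets required in (2).

*Case 2: $Z$ has at most one element outside $\pi^{-1}(Q)$.* Then $T=(Z\setminus P)\cap\pi^{-1}(Q)$ is nonempty. Every $y\in T$ has a twin $\bar y\in P$. Put
$$P^y=P-\bar y+y,\qquad Z^y=Z-y+\bar y.$$
These sets have the same images under $\pi$ as $P$ and $Z$, so they belong to $\hat{\mathcal F}$. They satisfy $\chi^{P^y}+\chi^{Z^y}\le\chi^P+\chi^Z$. Moreover, $P^y\notin\mathcal R$ because $|P^y\setminus P|=1$. It therefore suffices to find an element $y\in T$ with $Z^y\notin\mathcal R$.

Pick $y\in T$ and suppose that $Z^y\in\mathcal R$. Then $\pi(Z)=\pi(Z^y)$ is a member of $\mathcal Q$ with at most one element outside $Q$. As $\mathcal Q$ is separated, $\pi(Z)=Q$. Hence $T=Z\setminus P$, and $T$ contains a second element $z$. Now
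$$\{y\}\subseteq Z^z\setminus Z^y\subseteq\{y,\bar z\},$$
and since $\mathcal R$ is separated, $Z^z\notin\mathcal R$.

*Part 3* is Part 2 with $S=\emptyset$. ∎

The distance $3$ cannot be replaced by $2$. Let $E=\{0,1,2,3\}$, let $S=\{1,2,3\}$ be the only path, and double $S$. Removing the two lifts $\{1,2,3\}$ and $\{1',2',3'\}$ leaves a Menger filter. Remove instead the four lifts with an even number of primes, and set $c_0=0$ and $c_e=1$ otherwise. Then every cut has capacity at least $2$, but there is no flow of value $2$. This is Seymour's example $Q_6$ [13].

**Proof of Proposition 4.** We alternate the two operations as in Algorithm 1. The same set $S$ is doubled in every round, each time with fresh twins. The choice in line 5 uses the weights
$$\omega(X)=\varphi^{|X\cap S|},\qquad \omega(\mathcal Q)=\sum_{Q\in\mathcal Q}\omega(Q).$$

> **Algorithm 1:** Construction of a large removable family.
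>
> **Input:** Integers $j\ge1$ and $r\ge0$.
>
> **Output:** A filter $\mathcal F$ on $1+j(r+1)$ elements and a removable family $\mathcal Q$.
>
> 1. $S:=\{1,\dots,j\}$, $E:=S+0$, $\mathcal F:=\{S,E\}$, $\mathcal Q:=\{S\}$
> 2. **for** $i=1,\dots,r$ **do**
> 3. &emsp; double $S$, obtaining $\hat E$ and $\hat{\mathcal F}$
> 4. &emsp; $\mathcal L:=$ the family of all lifts of members of $\mathcal Q$
> 5. &emsp; choose a separated $\mathcal R\subseteq\mathcal L$ that maximizes $\omega(\overline{\mathcal R})$, with complements taken in $\hat E$
> 6. &emsp; $E:=\hat E$, $\mathcal F:=(\hat{\mathcal F}\setminus\mathcal R)^*$, $\mathcal Q:=\overline{\mathcal R}$
> 7. **end**
> 8. **return** $\mathcal F$, $\mathcal Q$

We first show that $\mathcal Q$ is always removable from $\mathcal F$. If a filter has a single path, its cuts are the one-element subsets of this path. Such a filter is a Menger filter, and its path is simple. This applies to $\{S,E\}$ and to $\{E\}$, so the claim holds after line 1. It is maintained in each round by Parts 2 and 1 of Proposition 8. Note also that, at any time, all members of $\mathcal Q$ have the same cardinality.

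We now estimate the weight, assuming that $1+j(r+1)\le m$. Fix $Q\in\mathcal Q$ and sum $\omega(\hat E\setminus P)$ over the lifts $P$ of $Q$. An element of $S\setminus Q$ lies in $\hat E\setminus P$ for every lift, and contributes a factor $\varphi$. For an element of $S\cap Q$, the lift contains either this element or its twin, which contributes a factor $1+\varphi=\varphi^2$. The sum is therefore $\varphi^j\omega(Q)$, and
$$\omega(\overline{\mathcal L})=\varphi^j\,\omega(\mathcal Q). \tag{3}$$

Two members of $\mathcal L$ fail to be separated only if their symmetric difference has two or four elements. So each member conflicts with at most $\binom m2+\binom m4<m^4$ others. Greedy coloring partitions $\mathcal L$ into at most $m^4$ separated families. By (3), each round thus multiplies $\omega(\mathcal Q)$ by at least $\varphi^jm^{-4}$. The initial weight is $\varphi^j$, and no single set weighs more than $\varphi^j$. Hence the output satisfies
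$$|\mathcal Q|\ge\varphi^{jr}m^{-4r}. \tag{4}$$

For large $m$ choose $j=\lceil\sqrt{m\log m}\,\rceil$ and $r=\lfloor(m-1)/j\rfloor-1$. Then $jr\ge m-2j$ and $r\le\sqrt{m/\log m}$, so (4) gives $|\mathcal Q|\ge\varphi^{m-O(\sqrt{m\log m})}$. Finally, double single elements until the ground set has exactly $m$ elements. Every set is a lift of itself, so $\mathcal Q$ stays removable by Proposition 8. ∎

**Proof of Proposition 3.** Take $\mathcal F$ and $\mathcal Q$ from Proposition 4, and let $\mathcal R\subseteq\mathcal Q$ have $\lfloor|\mathcal Q|/2\rfloor$ members. By Proposition 8, $\mathcal F\setminus\mathcal R$ is a Menger filter. The members of $\mathcal Q\setminus\mathcal R$ are paths of this filter, and those of $\overline{\mathcal R}$ are cuts by Proposition 6. Small values of $m$ are covered by enlarging $K$. ∎

## 3 Counting and Testing Ideal Matrices

Different subfamilies of a removable family leave different Menger filters. Propositions 4 and 8 therefore give the following.

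**Corollary 9.** *There are at least $2^{\varphi^{m-O(\sqrt{m\log m})}}$ Menger filters on $m$ elements.*

For comparison, the filter of a hypergraph is determined by a graph on $m+2$ vertices, so Proposition 1 accounts for only $2^{O(m^2)}$ Menger filters. The ideal filters obtained in [1, 2, 6] from subsets of a cube of dimension $m/2$ number at most $2^{2^{m/2}}$, up to relabeling.

The function $R$ also governs the cost of recognizing ideal matrices. Suppose that a filter on $m$ elements is given by an oracle that decides whether a set belongs to it. Let $T(m)$ be the number of queries that a best deterministic algorithm needs in the worst case to decide whether the filter is ideal. Abdi, Cornuéjols, Guenin, and Tunçel [1] proved that $T(m)\ge2^{m/2}$ for even $m$. The lower bound below attaches their local obstruction to every path of an arbitrary ideal filter. The upper bound is the usual way of identifying a monotone function, see [3].

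**Proposition 10.** *For $m\ge7$,*
$$R(m-6)\le T(m)\le(m+1)\,(2R(m)+1).$$
*In particular, $T(m)\ge\varphi^{m-O(\sqrt{m\log m})}$.*

**Proof.** Let $\mathcal F$ be an ideal filter with $R(m-6)$ paths on a set $E$ of $m-6$ elements. Add three pairs $\{a_i,b_i\}$, $i=1,2,3$. Let $\mathcal G$ consist of the sets that meet each pair and whose intersection with $E$ lies in $\mathcal F$. The cuts of $\mathcal G$ are the three pairs and the cuts of $\mathcal F$. They define a product of integral polyhedra, so $\mathcal G$ is ideal.

Let $A=\{a_1,a_2,a_3\}$. For a path $P$ of $\mathcal F$, obtain $\mathcal G_P$ from $\mathcal G$ by removing all members that are contained in one of the three sets $P\cup A\cup\{b_i\}$. This is a filter, and every removed set meets $E$ exactly in $P$.

For $B\subseteq\{b_1,b_2,b_3\}$ we have $P\cup A\cup B\in\mathcal G_P$ if and only if $|B|\ge2$. The filter of all sets with at least two out of three elements is not ideal, since its polyhedron has the vertex $(\frac12,\frac12,\frac12)$. Idealness is preserved under taking minors, that is, under fixing elements to be present or absent [13]. So $\mathcal G_P$ is not ideal. A correct algorithm that is run on $\mathcal G$ must therefore query, for every path $P$, a set that meets $E$ exactly in $P$. This proves the lower bound.

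For the upper bound, keep lists of known paths and known cuts. As long as some set $X$ contains no known path and its complement contains no known cut, query $X$. Depending on the answer, at most $m$ further queries shrink $X$ to a new path or its complement to a new cut. If no such $X$ is left, the filter is completely known. If $2R(m)+1$ paths and cuts have been found, it is not ideal. ∎

One might try to obtain many paths in an ideal filter from a single length function with many ties. This cannot go beyond the bound of Moon and Moser.

**Proposition 11.** *If $\mathcal F$ is an ideal filter on $m$ elements and all lengths $c_e$ are positive, then $\mathcal F$ has at most $3^{m/3}$ shortest paths.*

**Proof.** Let $\mathcal P$ be the family of shortest paths. Their incidence vectors are optimal for $\min\{c^Tx\mid A_cx\ge1,\ x\ge0\}$. Let $\mathcal C$ be the family of cuts in the support of an optimal dual solution. Complementary slackness and $c>0$ give two properties: $|P\cap C|=1$ for all $P\in\mathcal P$ and $C\in\mathcal C$, and every element of a member of $\mathcal P$ lies in a member of $\mathcal C$.

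We show by induction on $m$ that any two set families with these properties satisfy $|\mathcal P|\le3^{m/3}$. This is clear if $\mathcal P\subseteq\{\emptyset\}$. Otherwise choose $C\in\mathcal C$, say with $k\ge1$ elements. For each $e\in C$, the families
$$\{P-e\mid e\in P\in\mathcal P\}\quad\text{and}\quad\{C'\setminus C\mid C'\in\mathcal C,\ e\notin C'\}$$
have the same two properties on $E\setminus C$. Hence $|\mathcal P|\le k\,3^{(m-k)/3}\le3^{m/3}$. ∎

Taking products of polyhedra shows that $R(m+m')\ge R(m)R(m')$. So $\rho=\lim_{m\to\infty}R(m)^{1/m}$ exists, and by Proposition 10 it is also the growth rate of $T(m)$. Proposition 3 and the trivial bound $R(m)\le 2^m$ give
$$\varphi\le\rho\le2.$$
We have not been able to decide whether $\rho=\varphi$, or even to prove that $\rho<2$. We also do not improve the known lower bound on the number of cuts in a hypergraph.
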